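# What Symmetric Pruning Leaves: The Dynamical Group and Critical Point of Parameter-Tied Ising Ansätze

Claude

*Autonomous unpublished manuscript*

## Abstract

Tying the parameters of a quantum neural network (QNN) according to the symmetries of its Hamiltonian confines training to an effective subspace. Theories of over-parameterization assume that the circuit acts like a random unitary on this subspace, and they promise efficient training when its dimension $d$ is small. We determine when this assumption holds for the Ising and MaxCut ansätze produced by symmetric pruning. On every connected graph other than a path or a cycle, the pruned ansatz acts on its effective subspace as $SU(d)$, $Sp(d)$ or $SO(d)$, with two possible exceptions in dimensions 7 and 8. The type depends only on whether the graph is bipartite and on the parities of its sides. The reachable states fill the projective space or a quadric hypersurface, so the Fisher rank saturates at exactly $2d-2$ or $2d-4$. The same classification holds for the standard two-generator QAOA on all regular graphs of degree at least three, and on all connected graphs containing a 20-vertex tree with only odd degrees. We also prove $\log d=\Omega((n/\Delta)^{1/3})$ for $n$ vertices and maximum degree $\Delta$. At bounded degree, $d$ is at least exponential in the number of vertices of degree three or more. Thus paths and cycles are the only connected bounded-degree graphs on which symmetric pruning gives a polynomial critical point.

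## 1 Introduction

Ground state preparation is a central application of QNNs. Shallow circuits suffer from poor local minima, while generic deep circuits need exponentially many parameters before they become over-parameterized. Symmetry is a widely proposed remedy.

Wang et al. (2023) develop this proposal in two parts. Their effective quantum neural tangent kernel replaces $2^n$ by the dimension $d$ of an invariant subspace, assuming that the ansatz is Haar-like on that subspace. Their symmetric pruning (SP) scheme aims to make $d$ small. It keeps the gates generated by terms of the Hamiltonian and ties their parameters along automorphism orbits.

Two questions lie between these parts. Which group does a pruned ansatz generate on its effective subspace? And how small can that subspace be? Both are difficult because tied generators are sums of Pauli operators. Such sums can have hidden symmetries beyond the graph automorphisms, and Kazi et al. (2024) identify these as the obstacle to a general classification.

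We show that the action on the subspace generated by the input can be classified without finding the hidden symmetries. The method is positivity. Certain elements of the dynamical Lie algebra have nonnegative matrix entries, so their matrix elements cannot cancel. This forces the algebra to contain roots that nearly span the spectrum of a generator, which is essentially possible only in the defining representation of a classical group.

**Contributions.**

1. We classify the dynamical group and the reachable states of the SP ansatz on every connected graph other than a path or a cycle (Theorem 1). Table 1 compares this with earlier results.
2. We express the critical point and the deep-circuit variance exactly on the effective subspace (Corollary 1).
3. We bound $d$ from below for every tying (Theorem 2). Apart from paths and cycles, SP can have a polynomial critical point only if some vertex has degree $\Omega(n/\log^3 n)$.

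| Work | Tying | Graphs |
|---|---|---|
| Kazi et al. (2024); Kökcü et al. (2024) | none | all connected graphs |
| Kazi et al. (2024); Allcock et al. (2024, 2026) | standard QAOA | paths, cycles, complete graphs |
| Mao et al. (2025) | standard QAOA | almost all graphs, and other cases where tying leaves the algebra unchanged |
| **Theorem 1(A)** | SP, or any degree-respecting tying | all connected graphs except paths and cycles |
| **Theorem 1(B)** | arbitrary | all connected graphs containing a 20-vertex odd tree |

*Table 1: Classifications of Ising dynamical Lie algebras. The earlier results concern the whole Hilbert space. Ours concern the effective subspace, which determines every output of the QNN.*

## 2 A pruned ansatz generates a classical group

### 2.1 Problem setup

**Tied ansätze.** Let $G=(V,E)$ be a connected simple graph with $n$ vertices and maximum degree $\Delta$. A *branch vertex* has degree at least three. We assume throughout that $G$ has one, which means that $G$ is neither a path nor a cycle. An *odd tree* is a tree in which every degree is odd.

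A *tying* partitions $V$ into classes $O$ and $E$ into classes $F$. Its ansatz design $\mathcal A$ consists of the operators
$$X_O=\sum_{v\in O}X_v,\qquad C_F=\sum_{uv\in F}Z_uZ_v .$$
The QNN prepares
$$|\psi(\theta)\rangle=\prod_{l=1}^L\prod_{A\in\mathcal A}e^{-i\theta_{l,A}A}\,|+\rangle ,$$
where $|+\rangle$ stands for $|+\rangle^{\otimes n}$. The problem Hamiltonian $H$ is a real combination of $\mathcal A$ and the identity.

For a transverse-field Ising Hamiltonian on $G$, with arbitrary nonzero coefficients, SP takes the classes to be the orbits of its automorphism group. For MaxCut we keep the $X$ generators, since the circuit would otherwise be diagonal. Standard QAOA has one vertex class and one edge class.

**Effective subspace.** Let $W$ be the smallest $\mathcal A$-invariant subspace containing $|+\rangle$, and let $d=\dim W$. Let $\mathfrak g$ be the complex Lie algebra generated by the identity and the restrictions of $\mathcal A$ to $W$. Its traceless part is $\mathfrak s$. We write $\mathcal M\subseteq\mathbb P(W)$ for the set of states reachable at some finite depth.

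**Critical point.** Following Larocca et al. (2023), a QNN is over-parameterized once its quantum Fisher information matrix attains the largest rank available at any depth. We call this rank $R$. The *critical point* is the least parameter count $L|\mathcal A|$ at which it is attained.

### 2.2 The dynamical group on the effective subspace

**Theorem 1.** *For every tying, $\mathfrak s$ is simple. Suppose in addition that either*

- *(A) vertices in the same class have the same degree, or*
- *(B) $G$ contains an odd tree on 20 vertices, not necessarily induced.*

*Then $\mathfrak s$ and $\mathcal M$ are as follows.*

| Graph | $\mathfrak s$ | $\mathcal M$ |
|---|---|---|
| not bipartite, or $n$ odd | $\mathfrak{sl}_d$ | $\mathbb P(W)$ |
| bipartite, both sides odd | $\mathfrak{sp}_d$ | $\mathbb P(W)$ |
| bipartite, both sides even | $\mathfrak{so}_d$ | a smooth quadric hypersurface |

*Each algebra acts in its defining $d$-dimensional representation. In the last row we also allow $\mathfrak g_2$ when $d=7$ and $\mathfrak{spin}_7$ when $d=8$. These give the same $\mathcal M$.*

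Automorphisms preserve degrees, so SP always satisfies (A). So does every tying on a regular graph. Condition (B) holds if $\Delta\ge19$. It also holds if $G$ contains a large enough patch of the square or triangular lattice.

**Corollary 1.** *Assume (A) or (B). Put $\epsilon=1$ in the first two rows of Theorem 1 and $\epsilon=-1$ in the third.*

1. *The saturated rank is $R=2d-3+\epsilon$. The critical point lies between $R$ and $|\mathcal A|R$.*
2. *Draw the parameters independently and uniformly from $[0,2\pi)$. Let $\mathcal E=\langle\psi(\theta)|H|\psi(\theta)\rangle$, and let $H_0$ be the traceless part of $H|_W$. Then*
$$\lim_{L\to\infty}\operatorname{Var}\mathcal E=\frac{\operatorname{Tr}H_0^2}{d(d+\epsilon)},\qquad 
\limsup_{L\to\infty}\frac{\mathbb E\|\nabla\mathcal E\|^2}{L|\mathcal A|}\le\frac{4\|H\|^2\max_{A\in\mathcal A}\|A\|^2}{d-1}.$$

The proofs are in Appendices B and D.

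**Remark.** (i) The Haar hypothesis of Wang et al. (2023) holds on $W$ in the deep limit exactly in the first row. It fails in the other two, where the circuit preserves a bilinear form. (ii) Their experiments start from $|0\cdots0\rangle$. The component of that state that is even under the global spin flip generates our $W$, so the lower bounds on $d$ below apply to that input too.

## 3 Effective dimension after symmetric pruning

By Corollary 1, a small critical point requires a small $d$. The next theorem, proved in Appendix C, limits what any tying can achieve.

**Theorem 2.** *For every tying the following hold.*

1. *$d\ge 2^{k-1}$, where $k=\lfloor (n/(208\Delta))^{1/3}\rfloor$.*
2. *If $G$ has $b$ branch vertices, then $d>\dim_{\mathbb C}\mathcal M\ge2^{c_\Delta b}$, where $c_\Delta>0$ depends only on $\Delta$.*

**Corollary 2.** *If SP has a polynomial critical point on a family of connected graphs other than paths and cycles, then $\Delta=\Omega(n/\log^3n)$. If $\Delta$ is bounded and $b=\Omega(n)$, then every tying has critical point $2^{\Theta(n)}$ and satisfies $\lim_{L\to\infty}\operatorname{Var}\mathcal E\le2^{-\Omega(n)}\|H\|^2$.*

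**Remark.** On paths and cycles, even the untied algebra has dimension $O(n^2)$ (Kazi et al., 2024). The polynomial behavior of the Ising chain therefore comes from its free-fermion structure. A single branch vertex destroys this behavior at bounded degree.

## 4 Examples

**Dependence on the degree.** Take a path on $a$ vertices and attach $\Delta-2$ leaves to each. SP keeps each group of leaves in its symmetric subspace. Hence $d\le(2\Delta-2)^a$, and $\log d=O((n/\Delta)\log\Delta)$. Some dependence on $n/\Delta$ in Theorem 2 is thus necessary.

**Hidden symmetry can be large.** Join $a$ paths of $t$ vertices each to a common center. On one leg, the operators $Z_1,X_1,Z_1Z_2,\dots,X_t$ generate $\mathfrak{so}_{2t+1}$ in its spin representation, with highest weight vector $|+\rangle^{\otimes t}$. Every SP generator acts on the legs through the diagonal copy of this algebra. The legs therefore stay in the irreducible representation whose highest weight is $a$ times the spin weight. Weyl's dimension formula gives $d\le2(a+1)^{t^2}$.

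For $a=2^t$ this is $2^{O(\log^3n)}$. The subspace fixed by all automorphisms and the global flip has dimension $\binom{2a-1}{a}=2^{\Omega(n/\log n)}$. So $W$ cannot be replaced by that subspace in Theorem 1.

## 5 Related work

**Trainability of QNNs.** Larocca et al. (2023) bound the Fisher rank by the dimension of the dynamical Lie algebra. You et al. (2022) give convergence guarantees in terms of an effective dimension. Ragone et al. (2024) and Fontana et al. (2024) express deep-circuit variances through the simple ideals of the algebra. Tsvelikhovskiy (2026) studies exact reachability and stresses that the reachable set can be much smaller than its span. Applying these results requires knowing the algebra on the effective subspace, which Theorem 1 supplies.

**Ansätze with tied parameters.** Orbit tying was also proposed by Sauvage et al. (2022). The pattern of three types in Theorem 1 was found by Kazi et al. (2024) and Kökcü et al. (2024) for untied gates, where $d=2^{n-1}$. Mao et al. (2025) split the mixer using the adjoint action of the cost Hamiltonian, a device we also use. Their classification covers cases where the tied algebra equals the untied one, which requires a trivial automorphism group. Gargiulo et al. (2026) exhibit hidden symmetries in a related model of global control.

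**Tools.** We use Kostant's cascade of roots (Kostant, 2012) and the moves of the voter model (Holley and Liggett, 1975). The product in Appendix C is a discrete analogue of the product of modified potentials in McLachlan and Murua (2019).

## 6 Conclusions

Outside paths and cycles, symmetric pruning changes the dimension of the effective subspace but leaves a full classical group acting on it, apart from the two small possible exceptions. The critical point is therefore governed by that dimension, which is superpolynomial unless the graph has a vertex of nearly linear degree.

These results have three limits. When both (A) and (B) fail, we prove that $\mathfrak s$ is simple but do not identify it. We bound $d$ without computing it. Finally, the statements concern rank saturation and deep random circuits, so they do not exclude a well-chosen shallow circuit for a particular ground state.

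## Appendix A: Basic facts

Put
$$X=\sum_vX_v,\qquad C=\sum_{uv\in E}Z_uZ_v,\qquad N=\frac{|E|-C}{2}.$$
Their restrictions lie in $\mathfrak g$ for every tying. We view computational basis states as two-colorings of $V$, so that $N$ counts cut edges. If $B\in\mathfrak g$ is Hermitian, the eigencomponents of any element of $\mathfrak g$ under $\operatorname{ad}B$ also lie in $\mathfrak g$.

The space $W$ is even under the global flip. It contains
$$\Omega=\frac{|0\cdots0\rangle+|1\cdots1\rangle}{\sqrt2},$$
which is proportional to the projection of $|+\rangle$ onto $\ker N$.

The action on $W$ is irreducible. Indeed, $|+\rangle\langle+|$ is a spectral projection of $X$. So an invariant subspace of $W$, or its orthogonal complement in $W$, contains $|+\rangle$ and equals $W$. Since $\mathfrak g$ is closed under adjoints, $\mathfrak s$ is semisimple. Up to phases, the circuits of all depths form the compact connected group with complexified Lie algebra $\mathfrak s$. All Cartan subalgebras below are chosen closed under adjoints.

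We also use the standard fact that token graphs of connected graphs are connected. That is, any vertex set can be changed into any other of the same size by sliding one element at a time to an unoccupied neighbor.

## Appendix B: Proof of Theorem 1

The proof uses four lemmas, which are proved in the subsections that follow. Put $m=\lfloor n/2\rfloor$.

**Lemma 1.** *There is a Cartan subalgebra of $\mathfrak s$ containing the traceless part of $X$, and there are weights $\mu_0,\dots,\mu_m$ of $W$, with the following properties. The operator $X$ acts as $n-4k$ on the weight space of $\mu_k$. If $G$ contains an odd tree on $2j$ vertices, then $\mu_k-\mu_{k+j}$ is a root for $0\le k\le m-j$.*

For simple $\mathfrak s$, *Kostant's cascade* is a set of mutually orthogonal positive roots. It contains the highest root $\vartheta$, and the product of its reflections is the longest Weyl element $w_0$. If $\lambda$ is the highest weight of $W$, then
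$$\lambda-w_0\lambda=\sum_{\beta\in\text{cascade}}\langle\lambda,\beta^\vee\rangle\,\beta. \tag{1}$$
Let $r$ be the sum of the coefficients in (1).

**Lemma 2.** *Let $\mathfrak s$ be simple. Let $B\in\mathfrak g$ be positive semidefinite with one-dimensional kernel, largest eigenvalue $w$, and all positive eigenvalues at least $\kappa>0$. Write its traceless part as $-h$, and choose a Cartan subalgebra containing $h$ and positive roots making $h$ dominant. Then $\ker B$ is the highest weight line, and every root $\gamma$ satisfies*
$$\gamma(h)\le\vartheta(h)\le w-(r-1)\kappa. \tag{2}$$
*If $r=1$, then $\mathfrak s$ is $\mathfrak{sl}_d$ or $\mathfrak{sp}_d$.*

A *voter move* flips a vertex that has a neighbor of the other color.

**Lemma 3.** *Every coloring with a monochromatic edge can be reached by voter moves from some coloring in which exactly one vertex differs from the rest.*

**Lemma 4.** *A set of at least five points in $\mathbb Z^\ell$ with $\ell_1$-diameter at most 2 lies in a unit $\ell_1$-ball with integer center. Two distinct such balls share at most two integer points.*

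*Proof of Theorem 1.*

**Step 1: simplicity.** The graph contains an edge and a claw $K_{1,3}$, which are odd trees. By Lemma 1, each difference $\mu_k-\mu_{k+1}$ is a root, and so is the sum of two consecutive ones. They therefore all belong to one simple ideal $\mathfrak s_1$.

Write $W=W_1\otimes W'$, with $\mathfrak s_1$ acting on the first factor and the other ideals on the second. Then $X=X'\otimes I+I\otimes X''$. Since $\mu_0-\mu_m$ is a sum of roots of $\mathfrak s_1$, the operator $X'$ has two eigenvalues that differ by $4m$. This is the whole spectral width of $X$ on the even sector, so $X''$ is scalar. The top eigenvalue of $X$ is simple, so $\dim W'=1$ and $\mathfrak s=\mathfrak s_1$.

**Step 2: the possible algebras under (A).** Flipping $v$ raises $N$ by $\deg v$ exactly when $v$ agrees with all its neighbors. From each $X_O$, subtract its $\operatorname{ad}N$-component with eigenvalue equal to the common degree in $O$. Summing over $O$ gives an element $D\in\mathfrak g$. It is the matrix of voter moves, so it is entrywise nonnegative and $D\Omega=0$.

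Put $T=\mathfrak g\Omega$. If $A\in\mathfrak g$ kills $\Omega$, then $AA'\Omega=[A,A']\Omega$ for all $A'\in\mathfrak g$, so $A$ preserves $T$. In particular, $D$ and $N$ preserve $T$.

The vectors $D^jX\Omega\in T$ are nonnegative. By Lemma 3, each coloring with a monochromatic edge appears with positive coefficient in one of them. Its cut size is therefore an eigenvalue of $N$ on $T$.

Apply Lemma 2 with $B=N$, and let $\kappa$ be the least size of a nonempty cut. The nonzero eigenvalues of $N$ on $T$ have the form $\gamma(h)$ for roots $\gamma$. If $G$ is not bipartite, every coloring has a monochromatic edge. Then $\vartheta(h)\ge w$, and (2) gives $r=1$.

Suppose $G$ is bipartite. Flipping one side sends $N$ to $|E|-N$. Hence $w=|E|$, this eigenvalue is simple on $W$, and all others are at most $w-\kappa$. The value $w-\kappa$ is attained by a coloring with a monochromatic edge, so $r\le2$.

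If $r=2$, then $\lambda-w_0\lambda=\vartheta+\beta$, where $\vartheta(h)=w-\kappa$ and $\beta(h)=\kappa$. We have $|E|>2\kappa$. For $n\ge5$ this follows from $|E|\ge n\kappa/2$, and for $n=4$ the graph is $K_{1,3}$. Thus $\beta\ne\vartheta$ and $\langle\lambda,\vartheta^\vee\rangle=1$. So $\lambda$ is the fundamental weight of a simple root $\alpha$, and $\alpha$ occurs in $\beta$.

Since $-w_0\beta=\beta$, the simple root $\alpha^*=-w_0\alpha$ also occurs in $\beta$. The weights $\lambda-\alpha$ and $w_0\lambda+\alpha^*$, together with the gaps at both ends of the spectrum, give $\alpha(h)\ge\kappa$ and $\alpha^*(h)\ge\kappa$. As $\beta(h)=\kappa$, we get $\alpha=\alpha^*$, and $\alpha$ has coefficient one in $\beta$.

The self-dual fundamental representations with $\langle\lambda,\vartheta^\vee\rangle=1$ are these:

| Representation | $r$ |
|---|---|
| $A_{2k-1}$, weight $\omega_k$ | $k$ |
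| $B_\ell$ or $D_\ell$, vector | 2 |
| $B_\ell$, spin | $\lceil\ell/2\rceil$ |
| $C_\ell$, weight $\omega_k$ | $k$ |
| $D_{2k}$, half-spin | $k$ |
| $G_2$, $F_4$, $E_7$ in dimensions 7, 26, 56 | 2, 2, 3 |

Among those with $r=2$, the coefficient of $\alpha$ in $\beta$ is two in three cases:

- the spin representation of $B_4$, where $\beta=\alpha_3+2\alpha_4$;
- $\omega_2$ of $C_\ell$ with $\ell\ge3$, where $\beta=2\alpha_2+\dots+2\alpha_{\ell-1}+\alpha_\ell$;
- $F_4$, where $\beta=\alpha_2+2\alpha_3+2\alpha_4$.

These are excluded. By the low-rank isomorphisms and triality, the remaining matrix algebras are $\mathfrak{so}_d$, $\mathfrak g_2\subset\mathfrak{so}_7$ and $\mathfrak{spin}_7\subset\mathfrak{so}_8$.

**Step 3: the possible algebras under (B).** An odd tree with at least four vertices has two sibling leaves, and removing them leaves an odd tree. By Lemma 1, any eleven consecutive $\mu_k$ therefore differ pairwise by roots.

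This excludes the exceptional algebras. An equilateral set in $\mathbb R^8$ has at most nine points, which excludes type $E$. A set in $\mathbb R^4$ with at most two distances has at most ten points (Lisoněk, 1997), which excludes $F_4$ and $G_2$.

In standard coordinates, classical roots are integer vectors of $\ell_1$-norm at most 2. Applying Lemma 4 to overlapping groups of eleven puts all the points $\mu_k-\mu_0$ in one unit ball, and there are at least five coordinates. So $\mu_0-\mu_m$ is a nonzero root-lattice vector of $\ell_1$-norm at most 2. It is a root, or it is $\pm2e_i$ in type $B$ or $D$.

Use Lemma 2 with $B=(n-X)/4$ and the Cartan subalgebra of Lemma 1. Here $w=m=(\mu_0-\mu_m)(h)$. If the difference is a root, then $r=1$.

Otherwise $m\le2h_1$. Also $\lambda_1\ge1$, because two weights differ by $2e_i$. Negating the first two coordinates of $\lambda$ gives a weight, so $2\lambda_1h_1+2\lambda_2h_2\le m$. Hence $\lambda_1=1$ and $\lambda_2h_2=0$. If $\lambda_2>0$, then $h_2=h_3=0$, and the weight $\lambda-e_2-e_3$ would also occur in $\ker B$. So $\lambda=e_1$ and $\mathfrak s=\mathfrak{so}_d$.

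**Step 4: the type.** Lemma 1 gives $d\ge3$. The algebras found above are therefore separated into the three rows by their invariant bilinear forms: none, antisymmetric, or symmetric. The space $W$ is spanned by real vectors, so transposition is defined on it, and the generators are symmetric.

Suppose $n$ is even and $G$ is bipartite with one side $V_1$. Put
$$J=\Big(\prod_{v\in V_1}X_v\Big)Z^{\otimes n}.$$
Each of the two factors conjugates every generator to plus or minus itself. The first fixes $|+\rangle$ and the second fixes $\Omega$, so both preserve $W$. Moreover, $J$ anticommutes with every generator, and $J^{\mathsf T}=(-1)^{|V_1|}J$. Thus $x^{\mathsf T}Jy$ is an invariant form of the stated type.

Conversely, suppose a nonzero invariant form exists. Then some invertible $J$ on $W$ satisfies $JA^{\mathsf T}J^{-1}=-A$ for all $A\in\mathfrak s$. For real symmetric $A\in\mathfrak g$, we get $JAJ^{-1}=c_A-A$ with $c_A$ scalar. In particular, $J$ exchanges the two extreme eigenspaces of $A$.

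*If $n$ is even,* the extreme eigenvectors of $X$ are $|+\rangle$ and $|-\rangle^{\otimes n}$. The diagonal operator $C$ has the same distribution in both. Therefore
$$\langle+|C^j|+\rangle=\langle+|(c_C-C)^j|+\rangle\quad\text{for all }j.$$
Taking $j=1$ gives $c_C=0$, so all odd moments vanish. An odd cycle of length $j$ would make the $j$-th moment positive. Hence $G$ is bipartite.

*If $n$ is odd,* the bottom eigenspace of $X$ in $W$ is one-dimensional. It contains the projection of $\Omega$, which is the uniform sum of the $X$-basis states with a single $+$. On these states, the component of $C$ that commutes with $X$ acts as the adjacency matrix of $G$. So $G$ is regular, and it is not bipartite because $n$ is odd.

The vector $J\Omega$ spans the top eigenspace of $N$. It is thus proportional to the sum $\xi$ of all maximum cuts, which is a multiple of a spectral projection of $|+\rangle$. Let $X^{(j)}$ be the component of $X$ that raises $N$ by $j$. Its transpose is $X^{(-j)}$. For $0<j<\Delta$ we have $X^{(j)}\Omega=0$, and hence $X^{(-j)}\xi=0$. By nonnegativity, every flip in a maximum cut lowers $N$ by $0$ or $\Delta$.

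Take a monochromatic edge $uv$ of a maximum cut. Flipping $u$ or $v$ must lower $N$ by $0$. After flipping $u$ we have another maximum cut, in which flipping $v$ lowers $N$ by $2$. This contradicts $\Delta\ge3$.

**Step 5: the reachable set.** By Lemma 2, $|+\rangle$ is a highest weight vector, so $\mathcal M$ is the highest weight orbit. For $\mathfrak{sl}_d$ and $\mathfrak{sp}_d$ this is $\mathbb P(W)$. For the three orthogonal cases it is the quadric of isotropic lines, because each compact group is transitive on oriented real 2-planes. ∎

### B.1 Proof of Lemma 1

Let $\sigma_v=|-\rangle\langle+|$ act on qubit $v$, and put $\sigma_S=\prod_{v\in S}\sigma_v$. We use the basis $\sigma_S|+\rangle$. The operators
$$P_1=\sum_{uv\in E}\sigma_u\sigma_v,\qquad K=\sum_{uv\in E}(\sigma_u\sigma_v^\dagger+\sigma_v\sigma_u^\dagger)$$
are $\operatorname{ad}X$-components of $C$, so they lie in $\mathfrak g$. From $[[\sigma_u^\dagger,\sigma_u],\sigma_u]=-2\sigma_u$ we obtain
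$$-\tfrac12[[K,\sigma_S],\sigma_{S'}]=\sum_{u\in S\cap S'}\ \sum_{v\sim u}\sigma_v\,\sigma_u\,\sigma_{S\setminus u}\,\sigma_{S'\setminus u}.$$

Define $P_{j+1}=-\frac12[[K,P_j],P_1]\in\mathfrak g$. By induction, $P_j$ is a nonnegative combination of operators $\sigma_S$ with $|S|=2j$. If $S$ occurs in $P_j$, then $S$ together with any two new neighbors of one of its vertices occurs in $P_{j+1}$. Every odd tree grows from an edge in this way. So $P_j\neq0$ whenever $G$ contains an odd tree on $2j$ vertices.

On sets of size $2k$, the matrix $K$ is the adjacency matrix of a connected token graph. Its top eigenvalue there is simple and has a strictly positive eigenvector $p_k$. In this basis, $\Omega$ is a uniform sum over all even sets. Spectral projection of $\Omega$ therefore gives $p_k\in W$.

Choose a Cartan subalgebra containing the traceless parts of the commuting operators $X$ and $K$. Each $p_k$ spans a joint eigenspace of these two, so it is a weight vector. Call its weight $\mu_k$. If $P_j\ne0$, then $\langle p_{k+j}|P_j|p_k\rangle>0$. Hence $\mu_k-\mu_{k+j}$ is a root. ∎

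### B.2 Proof of Lemma 2

Since $h$ is dominant, $\lambda(h)$ is its largest eigenvalue. So $B=\lambda(h)-h$, its kernel is the highest weight line, and $w=(\lambda-w_0\lambda)(h)$. Dominance also gives $\gamma(h)\le\vartheta(h)$.

If $\langle\lambda,\beta^\vee\rangle>0$, then $\lambda-\beta$ is a weight other than $\lambda$, so $\beta(h)\ge\kappa$. The coefficient of $\vartheta$ in (1) is at least one. Evaluating (1) at $h$ now gives (2).

If $r=1$, then $\vartheta=\lambda+(-w_0\lambda)$ is a sum of two nonzero dominant weights. The highest root is a fundamental weight except in types $A$ and $C$, where it is $\omega_1+\omega_\ell$ and $2\omega_1$ respectively. So $W$ is the defining representation of one of these types, or its dual. ∎

### B.3 Proof of Lemma 3

Fix the target coloring. Call a partial coloring *good* if the target can be reached from each of its extensions. Two operations preserve goodness:

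- sliding a color from a vertex $u$ to an uncolored neighbor;
- uncoloring $u$ when a neighbor has the same color.

In both cases, letting $u$ copy that neighbor restores an extension of the earlier partial coloring.

The target is good, and its monochromatic edge lets us uncolor one vertex. Fix a branch vertex $v$. While at least three vertices are colored, slide colors until $v$ is uncolored and three of its neighbors are colored. Two of these have the same color. Slide one of them onto $v$ and then uncolor $v$.

We end with a good partial coloring on at most two vertices. Since $n\ge4$, it extends to a coloring in which exactly one vertex differs from the rest. ∎

### B.4 Proof of Lemma 4

If two points differ by $2e_i$, translate them to $\pm e_i$. Any point within distance 2 of both then has norm at most 1.

Otherwise each coordinate takes at most two consecutive values, and we may treat the points as sets under symmetric difference. Some two are at distance 2. By a symmetry of the cube, take them to be $\{1\}$ and $\{2\}$. Every other point belongs to one of the families
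$$\{\emptyset\}\cup\{\{j\}:j\ge3\},\qquad \{\{1,2\}\}\cup\{\{1,2,j\}:j\ge3\}.$$
Each member of one family is within distance 2 of exactly one member of the other. Three or more further points must therefore lie in a single family, and the center is $\emptyset$ or $\{1,2\}$.

Finally, two unit balls whose centers are at distance 1 share only their centers. At distance 2, they share only the one or two integer points between the centers. ∎

## Appendix C: Proof of Theorem 2

We return to the computational basis and write $|S\rangle$ for the coloring with ones on $S$. Put $a_S=\prod_{v\in S}|1\rangle\langle0|_v$.

Let $f$ be a function on the $s$-subsets of $V$. An operator $A$ has *leading term* $f$ if it changes Hamming weight by at most $s$ and its part raising the weight by $s$ is $\sum_Sf(S)a_S$. In that case
$$\sqrt2\,\langle S|A|\Omega\rangle=\begin{cases}f(S),&|S|=s<n/2,\\0,&s<|S|<n/2.\end{cases}\tag{3}$$

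Define
$$(ff')(S)=\sum_{S=S_1\sqcup S_2}f(S_1)f'(S_2),\qquad (f\circ f')(S)=\sum_{S=S_1\sqcup S_2}e(S_1,S_2)f(S_1)f'(S_2),$$
where $e(S_1,S_2)$ counts edges between the two sets. Let $t_s(S)$ count the spanning trees of $G[S]$ when $|S|=s$. Let $c(S)$ count the spanning claws when $|S|=4$.

**Lemma 5.** *If $A$ and $A'$ have leading terms $f$ and $f'$, then $AA'$ has leading term $ff'$, and $-\frac12[[N,A],A']$ has leading term $f\circ f'$. Every $\circ$-product of the functions $t_s$ and $c$ is the leading term of a Lie polynomial in $X$ and $N$.*

*Proof.* The first claim is immediate. The second follows from
$$[[N,a_{S_1}],a_{S_2}]=-2e(S_1,S_2)\,a_{S_1}a_{S_2}.$$
The operator $X$ has leading term $t_1$. Cutting an edge of a spanning tree gives $\sum_{i+j=s}t_i\circ t_j=2(s-1)t_s$. Finally, $c=t_4-\frac12t_2\circ t_2$, since the second term counts spanning paths. ∎

### C.1 Proof of part 1

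Assume $k\ge1$, and root a spanning tree. Choose a lowest vertex $\rho_i$ with at least $2k$ proper descendants. Remove whole branches below it until at least $2k$ vertices have been removed. Fewer than $4k$ are removed. Among them, keep a set $U_i$ of exactly $2k$ vertices such that $U_i\cup\{\rho_i\}$ is connected. Repeating this gives at least $n/(8k)$ disjoint sets $U_i$.

Say that $i$ and $j$ conflict if $U_i$ meets the closed neighborhood of $U_j\cup\{\rho_j\}$, or conversely. Each such neighborhood has at most $6k\Delta$ vertices, so the conflict graph has average degree at most $12k\Delta$. By Turán's bound, there are at least $n/(104k^2\Delta)\ge2k$ indices without conflicts. Their sets $U_i\cup\{\rho_i\}$ are disjoint, and any edge between two of them joins their roots.

At least $k$ of these indices fall under the same one of the following two cases.

*Case 1: each $G[U_i]$ has a component with at least $k$ vertices.* For a multiset $\pi=\{\pi_1,\dots,\pi_k\}$ of numbers in $[1,k]$, let $S_\pi$ be a union of connected $\pi_i$-subsets of $U_i$.

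*Case 2: all these components have fewer than $k$ vertices.* Take the numbers in $[k+1,2k]$. Let $S_\pi$ be a union of connected $\pi_i$-subsets of $U_i\cup\{\rho_i\}$ that contain $\rho_i$.

In both cases, $S_\pi$ has only one partition into $k$ connected sets with sizes in the allowed range. In Case 1 the parts must be its components. In Case 2 every part must contain a root, hence exactly one, and so it stays within $U_i\cup\{\rho_i\}$.

Thus $(t_{\pi_1}\cdots t_{\pi_k})(S_{\pi'})\ne0$ exactly when $\pi=\pi'$. All the sets have size at most $2k^2<n/2$. Apply operators with these leading terms to $\Omega$, and order the multisets by their sums. By (3), the coordinates on the sets $S_{\pi'}$ form a triangular matrix with nonzero diagonal. Hence $d\ge\binom{2k-1}{k}\ge2^{k-1}$. ∎

### C.2 Proof of part 2

By Step 1 of Appendix B and Lemma 2, both $|+\rangle$ and $\Omega$ lie in the highest weight orbit, for every tying. So $\dim_{\mathbb C}\mathcal M=\dim\mathfrak g\Omega-1<d$. The vectors $P_1|+\rangle$ and $P_2|+\rangle$ show that this dimension is at least 2. We may therefore assume that $b$ is large in terms of $\Delta$.

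We will construct many sets $S_J$, and $\circ$-products $f_J$, such that the matrix $f_J(S_{J'})$ is sparse and has positive diagonal. Fix the constants
$$\Lambda=4^{18\Delta}(8\Delta+8)^{8\Delta},\qquad \nu=4\Lambda^2,\qquad \ell=3\Delta^6(16\nu+10).$$

**Step 1: a small host.** Put $b'=\lfloor b/(10\Delta)\rfloor$. In a rooted spanning tree, a lowest subtree with at least $b'$ branch vertices of $G$ has at most $\Delta b'$ of them. Remove three such subtrees in turn, and trim each to have exactly $b'$. The smallest has at most $n/3$ vertices. Add the neighbors of its branch vertices.

The result induces a connected subgraph with fewer than $n/2$ vertices and at least $b'$ branch vertices of its own. Our functions of $S$ depend only on $G[S]$, so from now on degrees and distances refer to this subgraph.

**Step 2: a skeleton.** Start with a set $\Sigma$ consisting of one branch vertex. Repeatedly add a shortest path from $\Sigma$ that contains exactly $\ell$ new branch vertices and ends at the last of them. Let $Q_i$ be the new part of the $i$-th path.

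After $i$ rounds, every edge leaving $\Sigma$ starts at one of its $1+i\ell$ branch vertices. At most $(1+i\ell)\Delta^{\ell+1}$ other branch vertices can be reached along paths with fewer than $\ell$ new branch vertices. So the process can run for $k=\lfloor b'/(\ell\Delta^{\ell+2})\rfloor$ rounds.

Call a vertex of $\Sigma$ *spoiled* if it is the last vertex of some $Q_i$, or lies within distance 5 of the first vertex of some $Q_i$. The $j$-th vertex of $Q_i$ is at distance $j$ from the earlier skeleton. Hence, if $p\in Q_i$ is unspoiled, every vertex of $\Sigma$ within distance 3 of $p$ lies on $Q_i$. In particular, $p$ has degree two in $G[\Sigma]$.

The cycle rank of $G[\Sigma]$ is at most $\Delta k$. While an unspoiled vertex lies on a cycle, delete it and declare its two neighbors spoiled. Each deletion preserves connectivity and lowers the cycle rank. At the end, both edges at every unspoiled vertex are bridges. At most $(2\Delta^5+1+3\Delta)k\le\Delta^6k$ vertices are spoiled or deleted.

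**Step 3: movable marks.** Cut each original $Q_i$ into $3\Delta^6$ consecutive *windows*, each with $16\nu+10$ branch vertices. Choose $q=2\Delta^6k$ windows with no spoiled or deleted vertex. There are at most $q/2$ spoiled vertices.

In each chosen window, discard the first five and last five branch vertices. For each remaining branch vertex $p$, choose a neighbor $y$ off the path. We call $y$ a *mark* with *foot* $p$.

The mark lies outside $\Sigma$. Since $Q_i$ is a shortest path, the neighbors of $y$ in $\Sigma$ lie on $Q_i$ within two positions of $p$. There are at most 16 such neighborhood patterns, so we can keep $\nu$ feet with the same pattern in each window. Marks of different windows are distinct and nonadjacent.

For $J\in[\nu]^q$, let $S_J$ consist of $\Sigma$ and the mark selected by $J$ in each window. Its *key vertices* are the spoiled vertices, the marks, and the path vertices within three positions of a selected foot. There are at most $9q$ of them, and all other vertices have degree two in $G[S_J]$. Suppressing the latter gives a multigraph $\Gamma$ with at most $5\Delta q$ edges. Identifying the key vertices in each window by their offset from the foot makes $\Gamma$ independent of $J$.

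**Step 4: the test functions.** Partition $S_J$ into the following connected parts:

- $q$ claws, each formed by a foot, its two path neighbors and its mark;
- the remaining key vertices, as singletons;
- the nonempty interiors of the suppressed paths.

There are $z\le8\Delta q$ parts, and at most $\Delta+1$ edges leave each. Choose a spanning tree on the parts. A tree with $j\ge2$ nodes and maximum degree at most $\Delta+1$ has an edge that leaves at least $j/(2\Delta+2)$ nodes on each side. Splitting recursively in this way gives a binary tree $\tau_J$ whose leaves are the parts.

Each split $j=j_1+j_2$ satisfies $j^2/(j_1j_2)\le4\Delta+4$. By induction, the product of the leaf counts $j$ over all internal nodes of $\tau_J$ is at most $(4\Delta+4)^{z-1}/z$.

Label the claw leaves by $c$, and label each other leaf by $t_s$, where $s$ is the size of its part. Let $f_J$ be the $\circ$-product given by $\tau_J$. Then $f_J(S_J)>0$.

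**Step 5: sparsity.** Suppose $f_J(S_{J'})>0$. Then $S_{J'}$ has a partition into connected parts indexed by the leaves of $\tau_J$, with the prescribed sizes. Each part labeled $c$ is spanned by a claw. At each internal node there is a *linking edge* between the two child sets. Spanning trees of the parts, together with the linking edges, form a spanning tree of $G[S_{J'}]$.

We record two pieces of information.

First, along each edge of $\Gamma$, record the sequence of linking edges and non-tree edges that occur, without their positions. With separators, this is a string of length at most $18\Delta q$ over three symbols. It determines the tree on the parts and how the parts lie in $\Gamma$.

Second, record which part belongs to which leaf. At a node with $j$ leaves, this requires choosing one of $j-1$ linking edges and an orientation. By Step 4, there are at most $(8\Delta+8)^z$ choices in total. Altogether there are at most $\Lambda^q$ records.

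A claw without a mark has a spoiled center. So at least $q/2$ marks lie in parts labeled $c$, and the record specifies which. Let $y$ be such a mark. The other three vertices of its part are key vertices of its window. Let $p'$ be the first of them along the path. The record gives the offset of $p'$ from the foot.

Deleting $y$ and $p'$ splits $G[S_{J'}]$ into two components, because the path edges at $p'$ are bridges of $G[\Sigma]$. The component containing the start of the window is a union of whole parts. The record identifies these parts and thus gives the size of the component. This size equals the position of $p'$ plus a constant independent of $J'$, since every other window contributes exactly one mark. The record therefore determines the foot of $y$.

Hence each record fixes at least $q/2$ coordinates of $J'$. It follows that $f_J(S_{J'})\ne0$ for at most $\Lambda^q\nu^{q/2}$ values of $J'$.

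**Step 6: rank.** The matrix with columns $(f_J(S_{J'}))_{J'}$ has $\nu^q$ rows, none of them zero. The supports of a column basis must cover all the rows. Its rank is therefore at least
$$\frac{\nu^{q/2}}{\Lambda^q}=2^q.$$
By Lemma 5 and (3), the columns are restrictions of vectors in $\mathfrak g\Omega$ to coordinates where $\Omega$ vanishes. Thus $\dim_{\mathbb C}\mathcal M\ge2^q$, and $q\ge c_\Delta b$. ∎

## Appendix D: Proofs of Corollaries 1 and 2

**Rank.** The Fisher rank equals the rank of the differential of $\theta\mapsto[\psi(\theta)]$, so it is at most $\dim_{\mathbb R}\mathcal M$. For the converse we use the argument of Krener (1974).

Suppose the maximal rank at some depth is smaller than $\dim_{\mathbb R}\mathcal M$. Near a parameter value attaining it, the image is a submanifold of lower dimension. The generator vector fields cannot all be tangent to this submanifold everywhere, since their iterated brackets span the tangent spaces of $\mathcal M$. So one more layer raises the maximal rank.

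Hence, for every tying, $R=\dim_{\mathbb R}\mathcal M$, and $R$ layers suffice. At least $R$ parameters are necessary. Theorems 1 and 2 now give all the claims about critical points.

**Variance.** The generators have integer spectra. Averaging one gate over its angle therefore acts on second moments as an orthogonal projection. Powers of a product of orthogonal projections converge to the projection onto the intersection of their ranges. So the second moments of the output converge to those of the invariant probability measure on $\mathcal M$.

On $\mathbb P(W)$, the usual Haar formula gives the variance $\operatorname{Tr}H_0^2/(d(d+1))$. On the quadric, choose a basis in which the compact group is real. Then $\psi=(x+iy)/\sqrt2$ for a uniformly random real orthonormal pair $(x,y)$, and $H_0=iA$ with $A$ real and antisymmetric. The variance is
$$\mathbb E(x^{\mathsf T}Ay)^2=\frac{\operatorname{Tr}H_0^2}{d(d-1)}.$$

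A partial derivative of $\mathcal E$ is the expectation of $i[A,H']$ in the state entering the gate with generator $A$. Here $H'$ is $H$ conjugated by that gate and the later ones. This commutator is a Hermitian element of $\mathfrak s$, has norm at most $2\|A\|\|H\|$, and is independent of the incoming state. Applying the formulas above and averaging over the gates gives the gradient bound.

**Variance for an arbitrary tying.** By Theorem 1, $\mathfrak s$ is simple. Let $\ell$ be its rank, and normalize the invariant norm so that long roots have squared length 2. Schur's lemma gives the limiting variance
$$\frac{|\lambda|^2\,|H_0|^2}{\dim\mathfrak s},$$
as in Ragone et al. (2024) and Fontana et al. (2024).

Dominant weights have nonnegative inner products, so (1) gives $|\lambda|^2\le|\lambda-w_0\lambda|^2\le2r^2$. Lemma 2 with $B=(n-X)/4$ and $\kappa=1$ gives $r\le n/2$.

Now place $H_0$ in a Cartan subalgebra. Every root satisfies $|\gamma(H_0)|\le2\|H\|$ and $|\gamma|^2\ge2/3$. Weyl invariance gives
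$$\sum_\gamma\gamma(H_0)^2=\frac{|H_0|^2}{\ell}\sum_\gamma|\gamma|^2,$$
so $|H_0|^2\le6\ell\|H\|^2$. Since $\ell^2\le\dim\mathfrak s$, the variance is at most $3n^2\|H\|^2/\sqrt{\dim\mathfrak s}$. Finally, $\dim\mathfrak s\ge\dim_{\mathbb C}\mathcal M\ge2^{c_\Delta b}$, which completes the proof of Corollary 2. ∎
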